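\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{\bf Hierarchical control across a point of strong degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear parabolic equation on $(0,1)$ whose diffusion degenerates strongly at an interior point $x_0$, with a constant drift $b>0$ and a bounded time-independent potential. The leader acts only to the right of $x_0$ and has no direct effect on the state to the left. Two followers act away from $x_0$ and observe a common set that meets the leader's region. Their costs carry the singular time weight used by Gao, Yang and Zhang. For targets that decay fast enough at the final time, we prove that the leader can drive every initial state to zero if and only if some follower acts to the left of $x_0$. This holds in any time and for all values of the cost parameters. The leader's action crosses the degenerate point through the Nash response alone. Without the drift it cannot cross. Without the weight, and with observation on the right only, null controllability fails at every time for a residual set of positions of a single follower on the left.
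\end{abstract}

\noindent{\bf Key Words.} Interior degeneracy, Stackelberg--Nash strategy, one-sided control, null controllability, unique continuation

\noindent{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65; 91A65.

\section{Introduction and main results}

Fix $T>0$ and $x_0\in(0,1)$, and write $Q=(0,1)\times(0,T)$. We study the equation
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+by_x+c(x)y=f\chi_\omega+u_1\chi_{\omega_1}+u_2\chi_{\omega_2}&\text{in }Q,\\[1mm]
y(0,t)=y(1,t)=0&\text{in }(0,T),\\[1mm]
y(x,0)=y_0(x)&\text{in }(0,1),
\end{array}\right.
\end{equation}
where $b\ge0$ is a constant, $c\in L^\infty(0,1)$ and $y_0\in L^2(0,1)$. The control $f$ is chosen by a leader, and $u_1,u_2$ by two followers who observe an open set $O_d\subset(0,1)$. All data are real.

\medskip
\noindent{\bf Condition 1.} $a\in W^{1,\infty}(0,1)\cap C^1([0,1]\setminus\{x_0\})$, $a(x_0)=0$ and $a>0$ elsewhere. For some $k_0>0$ and $K\in(1,2)$, we have $k_0a\le(x-x_0)a'\le Ka$ in $[0,1]\setminus\{x_0\}$.

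\noindent{\bf Condition 2.} The set $\omega$ is open, $\omega\subset(x_0,1)$ and $\omega\cap O_d\ne\emptyset$. The sets $\omega_1,\omega_2\subset(0,1)$ are finite unions of open intervals, and $x_0\notin\overline{\omega_1\cup\omega_2}$.

\medskip
Condition 1 is the strong degeneracy hypothesis of Gao, Yang and Zhang \cite{GYZ}. It is satisfied by $|x-x_0|^\alpha$ for $1\le\alpha<2$. When $b>0$, the state and the flux $ay_x-by$ are required to be continuous at $x_0$; see Section 2. We call $(0,x_0)$ the \emph{upstream} side and $(x_0,1)$ the \emph{downstream} side.

The cost functionals are those of \cite{GYZ}:
\[
J(f)=\frac12\int_{\omega\times(0,T)}|f|^2,\qquad
J_i(f,u_1,u_2)=\frac{\alpha_i}2\int_{O_d\times(0,T)}|y-y_{i,d}|^2+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\sigma^2|u_i|^2 .
\]
Here $\alpha_i,\mu_i>0$, the targets $y_{i,d}$ belong to $L^2(O_d\times(0,T))$, and
\[
\sigma(t)=\exp\Big(\frac{s}{t^4(T-t)^4}\Big),\qquad s\ge0 .
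\]
The value $s=0$ gives the classical unweighted costs. A control $u_i$ is admissible if $\sigma u_i\in L^2(\omega_i\times(0,T))$.

\begin{definition}
An admissible pair $(\bar u_1,\bar u_2)$ is a Nash equilibrium pair for $f$ if $\bar u_1$ minimizes $J_1(f,\cdot,\bar u_2)$ and $\bar u_2$ minimizes $J_2(f,\bar u_1,\cdot)$ among admissible controls.
\end{definition}

We shall see that for $b>0$ each $f\in L^2(\omega\times(0,T))$ has exactly one such pair. The leader wants the resulting state to satisfy
\begin{equation}\label{null}
y(\cdot,T)=0\quad\text{in }(0,1),
\end{equation}
with $J(f)$ as small as possible.

In \cite{GYZ} the leader's region contains $x_0$. There is a good reason for this: a leader placed downstream and acting alone has no effect on the upstream side, whatever $b\ge0$ may be. But in a hierarchy the leader is not alone, which suggests the following question.

\begin{quote}
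\emph{Can the leader stay on one side of the degenerate point, and induce self-interested followers to control the other side?}
\end{quote}

For $b=0$ the answer is no. The equation splits into two independent problems (see \cite{CFM}). The costs split as well, so even the equilibrium state on $(0,x_0)$ does not depend on $f$. For $b>0$ heat crosses $x_0$ from left to right only, whereas the followers' adjoint states cross it from right to left. An upstream follower therefore reacts to what the leader does downstream. Our main result is that this reaction is enough.

\begin{theorem}\label{T1}
Assume Conditions 1 and 2, and let $b,s,T,\alpha_i,\mu_i$ be arbitrary positive numbers.

\noindent(1) Suppose that $\omega_1\cup\omega_2$ meets $(0,x_0)$. Then there is a function $\varrho:[0,T)\to[1,\infty)$, bounded on compact sets, with the following property. For every $y_0\in L^2(0,1)$ and all targets with $\varrho y_{i,d}\in L^2(O_d\times(0,T))$, there is a leader control whose equilibrium state satisfies \eqref{null}. Among these controls a unique $\bar f$ minimizes $J$, and
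\[
\|\bar f\|_{L^2}\le C\big(\|y_0\|_{L^2}+\|\varrho y_{1,d}\|_{L^2}+\|\varrho y_{2,d}\|_{L^2}\big).
\]
(2) Suppose that $\omega_1\cup\omega_2$ does not meet $(0,x_0)$. Then \eqref{null} is impossible unless $y_0=0$ on $(0,x_0)$.
\end{theorem}

In part (1) the followers need not observe the upstream side at all, and all targets that vanish near $t=T$ are allowed. The weight $\sigma$ only makes the followers weaker, so it may seem to work against the leader here. In fact the theorem is false without it.

\begin{theorem}\label{T2}
Assume Conditions 1 and 2, with $b>0$, $s=0$ and $y_{1,d}=y_{2,d}=0$. Let $O_d,\omega_2\subset(x_0,1)$ and $\omega_1=(\ell_0,\ell)$, where $\ell_0\in(0,x_0)$ is fixed. There is a dense $G_\delta$ set of values $\ell\in(\ell_0,x_0)$ for which the following holds: for all $T,\alpha_i,\mu_i>0$, there is $y_0\in L^2(0,1)$ such that no leader control achieves \eqref{null}.
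\end{theorem}

\begin{remark}
Unlike \cite{GYZ}, we treat only linear equations with a time-independent potential. We also need the targets to decay at $T$, as in \cite{AFS}, and our function $\varrho$ is not explicit.
\end{remark}

Hierarchical control of PDEs goes back to Lions \cite{Lions}. Stackelberg--Nash null controllability was proved for the heat equation in \cite{AFS,AFGS}, for boundary degeneracy in \cite{AAF}, and for interior degeneracy in \cite{GYZ}. Degenerate systems in moving domains are treated in \cite{GLY}, and singular weights in the followers' costs appear earlier in \cite{HT}. The theorems of \cite{AFS,AFGS,AAF,GYZ} concern equations that the leader could control alone, and they take $\mu_i$ large in order to absorb the followers' terms. To our knowledge, Theorem \ref{T1} is the first Stackelberg--Nash null controllability result in which the leader has no direct influence on part of the domain. The followers' terms cannot be absorbed, since they are the only source of control there.

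For a single control, Carleman estimates with interior degeneracy are given in \cite{FM}, the failure of one-sided control across a strong degeneracy is proved in \cite{CFM}, and boundary degeneracy with first order terms is studied in \cite{FT}. Upstream, our problem is a coupled system whose coupling region is separated from the control. For such systems, Kavian and de Teresa \cite{KT} proved unique continuation for a forward--backward cascade. Ammar-Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{ABGT} found that null controllability of an autonomous cascade depends on the position of the coupling, much as it does for pointwise control \cite{Dol}. Theorem \ref{T2} is a resonance of this type. Time-dependent coupling matrices are studied in \cite{ALL}.

Our system is fully coupled, forward--backward and non-autonomous, with couplings localized in space. The main step, Proposition \ref{growth}, shows that the strict convexity of $\log\sigma$ destroys the resonances. Its proof borrows from the Wiman--Valiron method \cite{Hay} the idea of working at a point where a convex majorant is touched. We also solve the equations sideways in Gevrey classes, as in the flatness approach \cite{MRR}, and we use the usual devices of a fictitious control and of compactness--uniqueness.

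Section 2 collects the technical lemmas, and Section 3 describes the Nash equilibrium. Theorems \ref{T1} and \ref{T2} are proved in Sections 4 and 5.

\section{Some technical lemmas}

From now on $b>0$. The letters $C$ and $\kappa$ stand for large and small positive constants, and $A\asymp B$ means $\kappa B\le A\le CB$. Norms without a subscript are $L^2$ norms or the associated operator norms. Condition 1 gives $\kappa|x-x_0|^K\le a(x)\le C|x-x_0|$.

\subsection{The degenerate operator}

Define
\[
Lz=(az'-bz)'-cz,\qquad L^*z=(az'+bz)'-cz .
\]
Each domain consists of the functions $z\in C[0,1]\cap C^1([0,1]\setminus\{x_0\})$ such that $z(0)=z(1)=0$ and the expression in parentheses belongs to $H^1(0,1)$. Solutions of \eqref{eq} are mild solutions for $L$. Put $L_0=L+c$.

\begin{lemma}\label{gen}
The operator $L$ generates a $C_0$-semigroup on $L^2(0,1)$, its adjoint is $L^*$, and
\[
\|(1+i\tau-L_0)^{-1}\|\le C(1+|\tau|)^{-2/3},\qquad\tau\in\mathbb R .
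\]
\end{lemma}

\begin{proof}
For $z\in D(L)$, the function $E=\frac b2|z|^2-\re(az'\bar z)$ is continuous and vanishes at $0$ and $1$. Away from $x_0$,
\begin{equation}\label{flux}
E'=-\re(\bar z\,L_0z)-a|z'|^2 .
\end{equation}
Hence $L_0$ is dissipative and injective. Given $F\in L^2(0,1)$, let $j$ be a primitive of $F$ and set
\[
z(x)=-\int_x^1\frac{j(\xi)}{a(\xi)}\exp\Big(-b\int_x^\xi\frac1a\Big)d\xi ,
\]
where the exponential is zero if $x<x_0<\xi$. Then $az'-bz=j$ and $z(1)=0$. Since $1/a$ is not integrable on either side of $x_0$, the kernel concentrates at $x_0$ as $x\to x_0$, and its mass tends to $1/b$. So $z$ is continuous at $x_0$. The constant in $j$ can be chosen to give $z(0)=0$. Thus $L_0$ has a bounded inverse and is maximal dissipative. The reflection $x\mapsto1-x$ turns $L^*$ into an operator of the same form as $L$, so $L^*$ is also a generator. Green's formula then identifies it with the adjoint.

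Let $F=(1+i\tau-L_0)z$ with $|\tau|\ge1$, and put $M=\|F\|\|z\|$. By \eqref{flux}, $\int a|z'|^2\le M$ and $E\le M$. The second bound gives $|z|^2\le C(M+a^2|z'|^2)$, and therefore $\int_{|x-x_0|<2r}|z|^2\le CrM$. Take a cutoff $\eta$ equal to $0$ for $|x-x_0|\le r$ and to $1$ for $|x-x_0|\ge2r$, with $a|\eta'|\le C$. Multiplying the equation by $\eta^2\bar z$ and taking imaginary parts, we get
\[
|\tau|\,\|\eta z\|^2\le M+Cr^{-1}M^{1/2}\|\eta z\| .
\]
Hence $\|z\|^2\le C(r+|\tau|^{-1}+r^{-2}\tau^{-2})M$, and we choose $r=|\tau|^{-2/3}$.
\end{proof}

\subsection{The upstream spectrum}

Let $X=L^2(0,x_0)$ and
\[
w(x)=\exp\Big(-\frac b2\int_0^x\frac1a\Big),\qquad P=\frac{b^2}{4a},\qquad
\cE(v)=\int_0^{x_0}\big(a|v'|^2+P|v|^2\big)dx .
\]
In the variable $\tilde x=\int_0^x1/a\in(0,\infty)$, the form $\cE$ is equivalent to the squared $H^1$ norm. So the space $\{v:\cE(v)<\infty,\ v(0)=0\}$ embeds boundedly in $L^\infty$ and compactly in $X$. Let $H=-\partial_xa\partial_x+P+c$ be the self-adjoint operator with this form domain. Its eigenvalues $\lambda_1<\lambda_2<\cdots$ are simple, and we denote real normalized eigenfunctions by $e_n$.

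Define $\sM:L^2(0,1)\to X$ by $\sM z=wz|_{(0,x_0)}$. For $z\in D(L)$ both $z$ and $az'$ are bounded, so $\cE(\sM z)<\infty$. A direct computation gives $H\sM z=-\sM Lz$. Consequently
\begin{equation}\label{inter}
\sM e^{tL}=e^{-tH}\sM,\qquad e^{tL^*}\sM^*=\sM^*e^{-tH}.
\end{equation}
In particular, data and sources supported downstream never affect the upstream side.

\begin{lemma}\label{spec}
For all large $n$ the following hold.

\noindent(1) $\lambda_{n+1}-\lambda_n\ge\kappa\sqrt{\lambda_n}$.

\noindent(2) $e_n^2+a(e_n')^2/\lambda_n\asymp1$ on compact subsets of $[0,x_0)$, and $\|e_n\|_{L^2(I)}\ge\kappa_I>0$ for every open interval $I\subset(0,x_0)$.

\noindent(3) $\|e_n/w\|_{L^\infty}\le C\exp(C\lambda_n^{K-1})$. Moreover, $e_n/w$ is bounded for every $n$.
\end{lemma}

\begin{proof}
Let $v\in D(H)$ and $\lambda$ be real, and put $F=(H-c-\lambda)v$ and $k(x)=(x-x_0)a'/(2a)\in[k_0/2,K/2]$. Integration by parts gives
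\[
\int_0^{x_0}F\Big((x-x_0)v'+\frac v2\Big)+\frac{x_0a(0)}2v'(0)^2=\int_0^{x_0}\big((1-k)a(v')^2+kPv^2\big).
\]
The boundary terms at $x_0$ vanish along a sequence because $a(v')^2+Pv^2$ is integrable. Since $|x-x_0|\le C\sqrt a$, we deduce
\[
\cE(v)\le C\big(v'(0)^2+\|F\|^2\big),\qquad v'(0)^2\le C\big(\cE(v)+\|F\|^2\big).
\]
Take $\lambda=\lambda_n$ and a unit vector $v\in\operatorname{span}(e_n,e_{n+1})$ with $v'(0)=0$. Then $\lambda_n-C\le C(\lambda_{n+1}-\lambda_n+C)^2$, which proves (1). Taking $v=e_n$ gives $e_n'(0)^2\asymp\lambda_n$. The first quantity in (2) has a logarithmic derivative bounded uniformly in $n$ on compact subsets of $[0,x_0)$. This proves the first part of (2), and the second follows by Caccioppoli's inequality.

For (3), take $r=\kappa/(1+|\lambda_n|)$ with $\kappa$ small. By contraction, the equation
\[
z(x)=1+\frac1b\int_x^{x_0}\Big(1-e^{-b\int_x^\xi1/a}\Big)(c(\xi)-\lambda_n)z(\xi)\,d\xi
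\]
has a solution on $[x_0-r,x_0]$ with $|z-1|\le1/2$. There $wz$ solves the same differential equation as $e_n$. Their Wronskian in the variable $\tilde x$ is constant and integrable, hence zero. So $e_n/w$ is a multiple of $z$ on this interval, and $\|e_n/w\|_{L^\infty}\le3\|e_n\|_{L^\infty}/w(x_0-r)$. Finally $\|e_n\|_{L^\infty}\le C(1+|\lambda_n|)^{1/2}$ and $1/w(x_0-r)\le\exp(Cr^{1-K})$.
\end{proof}

We recall a theorem of Fattorini and Russell \cite{FR}. If positive numbers $\lambda_n$ satisfy $\inf(\lambda_{n+1}-\lambda_n)>0$ and $\sum1/\lambda_n<\infty$, then for all $t,\varepsilon>0$ the exponentials $e^{-\lambda_n\,\cdot}$ have a biorthogonal family in $L^2(0,t)$ with norms at most $Ce^{\varepsilon\lambda_n}$. By Lemma \ref{spec}(1), it applies to our eigenvalues after a shift.

\begin{lemma}\label{down}
Let $t>0$.

\noindent(1) $e^{tL^*}$ maps functions supported in $[0,x_0]$ into the range of $\sM^*$.

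\noindent(2) For the equation $y_t=Ly+f$, every initial state supported in $[x_0,1]$ can be steered to zero in time $t$ by a control supported in any given open subinterval of $(x_0,1)$. The control can be taken to depend linearly and boundedly on the state.
\end{lemma}

\begin{proof}
By \eqref{inter}, on $(0,x_0)$ we have $e^{tL}z=\sum z_ne^{-\lambda_nt}e_n/w$, where $z_n=\langle\sM z,e_n\rangle$. Since $K-1<1$, Lemma \ref{spec}(3) gives $\|e^{tL}z\|_{L^2(0,x_0)}\le C\|\sM z\|$. Statement (1) is the dual of this inequality. For an open interval $I\subset(0,x_0)$, the biorthogonal family and Lemma \ref{spec}(2) give $|z_n|\le Ce^{t\lambda_n/2}\|e^{\cdot L}z\|_{L^2(I\times(0,t))}$. Hence
\[
\|e^{tL}z\|_{L^2(0,x_0)}\le C\|e^{\cdot L}z\|_{L^2(I\times(0,t))}.
\]
By reflection, the same inequality holds for $L^*$ on the downstream side, and (2) is its dual.
\end{proof}

\begin{lemma}\label{edge}
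Let $\ell\in(0,x_0)$. Let $V\in L^\infty(0,x_0)$ vanish on $(\ell,x_0)$ and have a left limit $V_\ell>0$ at $\ell$. For large $n$ put
\[
R_n=(H+\lambda_n)^{-1},\qquad A_n=(R_nVe_n)(\ell),\qquad B_n=(R_n^2Ve_n)(\ell).
\]
Then $|(R_nF)(\ell)|\le C\lambda_n^{-3/4}\|F\|$ for all $F\in X$. With $p_n=e_n(\ell)$ and $\tilde p_n=\sqrt{a(\ell)/\lambda_n}\,e_n'(\ell)$,
\begin{equation}\label{AB}
\lambda_nA_n=\frac{V_\ell}4(p_n-\tilde p_n)+o(1),\qquad
\lambda_n^2B_n=\frac{V_\ell}8(p_n-2\tilde p_n)+o(1).
\end{equation}
In particular $|A_n|+|B_n|\ge\kappa\lambda_n^{-2}$. If $V=w^2\chi_{(\ell_0,\ell)}$, then \eqref{AB} is locally uniform in $\ell\in(\ell_0,x_0)$.
\end{lemma}

\begin{proof}
For $v=R_nF$ we have $\|v\|\le C\lambda_n^{-1}\|F\|$ and $\cE(v)\le C\lambda_n^{-1}\|F\|^2$. The first claim follows from $|v(\ell)|^2\le C\|v\|\cE(v)^{1/2}$.

By the maximum principle, $\lambda_nR_n$ is uniformly bounded on $L^\infty$. So $\lambda_nR_nVe_n$ and $\lambda_n^2R_n^2Ve_n$ are uniformly bounded functions. Rescale by $x=\ell+\xi\sqrt{a(\ell)/\lambda_n}$, and pass to a subsequence with $(p_n,\tilde p_n)\to(p,\tilde p)$. The two functions converge locally uniformly to the bounded solutions on $\mathbb R$ of
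\[
v_1-v_1''=V_\ell(p\cos\xi+\tilde p\sin\xi)\chi_{\{\xi<0\}},\qquad v_2-v_2''=v_1 .
\]
These are the convolutions of the first right-hand side with $\frac12e^{-|\xi|}$ and $\frac14(1+|\xi|)e^{-|\xi|}$. Evaluating them at $0$ gives \eqref{AB}. The same argument works along a convergent sequence of values of $\ell$. The lower bound follows because $p_n^2+\tilde p_n^2\asymp1$.
\end{proof}

\subsection{Regularity in time}

We call a function of $t$ \emph{Gevrey} if, on each compact set, its $k$-th derivative is bounded by $C^{k+1}k!^{3/2}$.

\begin{lemma}\label{gev}
Let $\cA$ be a closed densely defined operator in a Hilbert space, with $\|(i\tau-\cA)^{-1}\|\le C(1+|\tau|)^{-2/3}$ for all real $\tau$. On an open interval $\Delta$, let $F$ be a Gevrey function and let $\cB$ be a Gevrey family of bounded operators. Then every weak solution $U\in L^2_{\rm loc}$ of $U'=\cA U+\cB U+F$ is Gevrey with values in $D(\cA)$.
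\end{lemma}

\begin{proof}
For $\eta\in C_c^\infty(\Delta)$, the Fourier transform of $\eta U$ is $(i\tau-\cA)^{-1}$ applied to that of $\eta'U+\eta(\cB U+F)$. Each use of this identity gains $2/3$ of a derivative, so $U$ is smooth. Shrink $\Delta$ so that $|\Delta|\le1$ and all bounds hold on its closure. Let $\|\cdot\|_r$ be the $L^2$ norm on the set of points of $\Delta$ at distance more than $r$ from $\partial\Delta$, and put
\[
n_k=k!^{-3/2}\sup_{r>0}r^{3k/2}\|U^{(k)}\|_r .
\]
For $k\ge2$ let $r'=r(1-1/k)$. Take a cutoff $\eta$ between the sets corresponding to $r$ and $r'$, with $|\eta'|\le2k/r$. Split $\eta U^{(k)}$ at the frequency $\Lambda=(Mk/r)^{3/2}$, where $M\ge1$. For the high frequencies use the resolvent bound. For the low frequencies write $\eta U^{(k)}=(\eta U^{(k-1)})'-\eta'U^{(k-1)}$. This gives
\[
\|U^{(k)}\|_r\le\frac{Cr}{Mk}\Big(\frac kr\|U^{(k)}\|_{r'}+\|(\cB U+F)^{(k)}\|_{r'}\Big)+C\Lambda\|U^{(k-1)}\|_{r'} .
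\]
Since $(r/r')^{3k/2}\le8$, Leibniz' rule yields $n_k\le(C/M)n_k+C_M^{k+1}+\sum_{j=1}^kC_M^jn_{k-j}$. For large $M$, induction gives $n_k\le C^{k+1}$. The bounds in $D(\cA)$ follow from the equation.
\end{proof}

The lemma applies to $L_0-1$ and $\diag(L_0-1,1-L_0^*)$ by Lemma \ref{gen}. It also applies to $\diag(c-H,H-c)$, which is self-adjoint and invertible. It therefore covers all the systems below whenever their sources are Gevrey.

\section{Nash equilibrium}

Write $m=\sigma^{-2}$, $\chi=\chi_{O_d}$, $\rho_i=(\alpha_i/\mu_i)\chi_{\omega_i}$ and $\rho=\rho_1+\rho_2$, and define
\[
\cP(y,q)=\big(y_t-Ly+m\rho q,\ -q_t-L^*q-\chi y\big).
\]

\begin{lemma}\label{two}
Let $\mathcal L$ generate a $C_0$-semigroup in a Hilbert space. Let $M_1(t),M_2(t)$ be bounded nonnegative self-adjoint operators, continuous in $t\in[t_-,t_+]$. For $L^2$ sources and prescribed values $y(t_-)$ and $q(t_+)$, the system
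\[
y'=\mathcal Ly-M_1q+F_1,\qquad-q'=\mathcal L^*q+M_2y+F_2
\]
has a unique mild solution, which depends continuously on the data.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the forward Duhamel operator. The system is equivalent to $y+\Lambda M_1\Lambda^*M_2y=y^0$, where $y^0$ is determined by the data. It suffices to invert $I+M_2^{1/2}\Lambda M_1\Lambda^*M_2^{1/2}$, and this operator is bounded below by $I$.
\end{proof}

\begin{proposition}\label{nash}
Let $r_i$ solve $-r_{i,t}-L^*r_i=\chi y_{i,d}$ with $r_i(T)=0$, and put $S=m(\rho_1r_1+\rho_2r_2)$. For every $f$ there is a unique Nash equilibrium pair. It is given by $\bar u_i=-m\rho_i(q-r_i)$, where
\begin{equation}\label{opt}
\cP(y,q)=(f\chi_\omega+S,0),\qquad y(0)=y_0,\quad q(T)=0 ,
\end{equation}
and $y$ is the equilibrium state.
\end{proposition}

\begin{proof}
Each $J_i$ is strictly convex in $u_i$. Given a state $y$, let $q$ solve $-q_t-L^*q=\chi y$ with $q(T)=0$. The derivative of $J_i$ in an admissible direction $v$ is
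\[
\int_{\omega_i\times(0,T)}\big(\mu_i\sigma^2u_i+\alpha_i(q-r_i)\big)v .
\]
So equilibria correspond exactly to solutions of \eqref{opt}, and Lemma \ref{two} applies.
\end{proof}

The adjoint of \eqref{opt} is
\begin{equation}\label{adj}
\cP(\gamma,\varphi)=0,\qquad\gamma(0)=0,\quad\varphi(T)=\varphi_T .
\end{equation}
Indeed, if $\cP(y,q)=(F_1,F_2)$ and $\cP(\gamma,\varphi)=0$, then
\begin{equation}\label{green}
\int_Q(F_1\varphi+F_2\gamma)=\Big[\langle y,\varphi\rangle-\langle q,\gamma\rangle\Big]_0^T .
\end{equation}

\section{Observability and null controllability}

Until the proof of Theorem \ref{T1}, we assume that $s>0$ and that some follower acts upstream. Put
\[
\ell=\sup\big((\omega_1\cup\omega_2)\cap(0,x_0)\big)<x_0 .
\]
Then $\rho$ is a positive constant just to the left of $\ell$, and it vanishes from $\ell$ up to some point beyond $x_0$. Fix $\omega_*=(\ell,\ell')$ with $\ell<\ell'<x_0$, and an open interval $\omega'\Subset\omega\cap O_d$. On $(0,x_0)$ define the bounded nonnegative functions
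\[
V=\rho w^2,\qquad W=\chi_{O_d\cap(0,\ell)}\,w^{-2}.
\]
The symmetrized upstream form of $\cP$ is
\[
\cP_0(U_1,U_2)=\big(U_1'+HU_1+mVU_2,\ -U_2'+HU_2-WU_1\big).
\]
Lemma \ref{two} and the analogue of \eqref{green} hold for $\cP_0$. The equation $\cP_0U=0$ has the form $U'=(\cA+\cB(t))U$, where $\cA=\diag(-H,H)$ is self-adjoint and $\cB$ is bounded.

Our goal is the following inequality.

\begin{theorem}\label{obs}
For each $T_1\in(0,T)$ there is $C$ such that every solution of \eqref{adj} satisfies
\[
\|\varphi(0)\|^2+\int_0^{T_1}\|\varphi(t)\|^2dt\le C\int_{\omega\times(0,T)}|\varphi|^2 .
\]
\end{theorem}

\subsection{Solving sideways through the degenerate point}

The first lemma shows that the leader can imitate a source in the equation for $q$ anywhere to the right of $\ell$, even upstream.

\begin{lemma}\label{side}
Let $F=(F_1,F_2)$ be Gevrey with values in $L^2(0,1)^2$, and let it vanish for $t$ outside a compact interval $\Delta'\subset(0,T)$. Suppose that $F_1=0$ on $(0,x_1)$ for some $x_1>x_0$, and that $F_2=0$ on $(0,\ell)$. Then there is a Gevrey pair $(y,q)$ with values in $D(L)\times D(L^*)$, vanishing for $t\notin\Delta'$, such that $\cP(y,q)-F$ is supported in $\omega'\times\Delta'$.
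\end{lemma}

\begin{proof}
Decrease $x_1$ so that $x_1<\inf\omega'$ and $\rho=0$ on $(\ell,x_1)$. Set $q=0$ for $x\le\ell$ and $y=0$ for $x\le x_1$. To the right of these points, solve
\begin{align*}
q(x)&=\int_\ell^xG(x,\xi)\,(-q_t+cq-\chi y-F_2)(\xi)\,d\xi,&G&=\tfrac1b\big(1-e^{-b\int_\xi^x1/a}\big),\\
y(x)&=\int_{x_1}^x\tilde G(x,\xi)\,(y_t+cy+m\rho q-F_1)(\xi)\,d\xi,&\tilde G&=\tfrac1b\big(e^{b\int_\xi^x1/a}-1\big).
\end{align*}
Here $G=1/b$ if $\xi<x_0\le x$. The kernel $G$ is bounded and continuous in $x$, and $aG_x+bG=1$, while $a\tilde G_x-b\tilde G=1$. So a solution is continuous, has fluxes in $H^1$, and satisfies the differential equations $\cP(y,q)=F$ on $(0,1)$.

Let $h(x)=\operatorname{sgn}(x-x_0)|x-x_0|^{1-K/2}$. We claim that
\[
0\le G(x,\xi)\le C\big(h(x)-h(\xi)\big)h'(\xi),\qquad\xi<x .
\]
If $x-\xi\le|\xi-x_0|/2$, then $G\le\int_\xi^x1/a\le C(x-\xi)|\xi-x_0|^{-K}$, which suffices. Otherwise the right-hand side is at least $\kappa|\xi-x_0|^{1-K}\ge\kappa$, while $G\le1/b$. The same bound is clear for $\tilde G$ when $\xi\ge x_1$. Hence the $n$-fold iterates of these kernels have norm at most $C^n/(2n)!$ on $L^\infty$.

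The system has the form $Z=\cV\cD Z+Z_0$. Here $\cV$ is the diagonal Volterra operator above, and $Z_0$ is Gevrey with values in $L^\infty$. The operator $\cD$ is of first order in $t$, with coefficients that are Gevrey uniformly in $x$. Suppose that a function of $t$ satisfies $|z^{(k)}|\le MR^k(k+n)!^{3/2}$ for all $k$, with $R$ large. By Leibniz' rule, $\cD z$ satisfies the same bounds with $CRM$ and $n+1$ in place of $M$ and $n$. Therefore
\[
\|\partial_t^k(\cV\cD)^nZ_0\|_{L^\infty}\le C^{n+k+1}\frac{(n+k)!^{3/2}}{(2n)!}.
\]
The sum over $n$ is at most $C^{k+1}k!^{3/2}$. So the Neumann series gives a Gevrey solution with the required support in time.

In the same way, solve leftwards on $[x_1,1]$, where $a$ does not vanish, with zero Cauchy data at $x=1$. Join the two solutions by a cutoff in $x$ whose derivative is supported in $\omega'$.
\end{proof}

\subsection{A growth estimate for the upstream system}

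Fix open intervals $\Delta_0\Subset\Delta_1\Subset\Delta=(t_-,t_+)\Subset(0,T)$ with the same midpoint. Put $r(t)=(t-t_-)(t_+-t)$. The function $\zeta=e^{-1/r^2}$, extended by zero outside $\Delta$, is Gevrey. Define the very weak seminorm
\[
\|U_1\|_*^2=\int_{\mathbb R}e^{-2|\tau|^{2/3}}\big\|\widehat{\zeta U_1}(\tau)\big\|_{L^2(\omega_*)}^2\,d\tau ,
\]
where the hat denotes the Fourier transform in time.

\begin{proposition}\label{growth}
Every solution $U\in C(\overline\Delta;X^2)$ of $\cP_0U=0$ satisfies
\[
\sup_{\Delta_1}\|U\|\le C\Big(\sup_{\Delta_0}\|U\|+\|U_1\|_*\Big).
\]
\end{proposition}

\begin{proof}
Suppose that the expression in parentheses is at most $1$. Let $\vartheta=r^{-100}$ and
\[
N=\sup_{t\in\Delta}\frac{\log\|U(t)\|}{\vartheta(t)}.
\]
It suffices to bound $N$ independently of $U$. We assume that $N$ is large and derive a contradiction. All constants are independent of $U$ and $N$.

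The supremum is attained at some $t_0\in\Delta\setminus\Delta_0$. Put $\delta=\operatorname{dist}(t_0,\partial\Delta)$, $\Theta=N\vartheta(t_0)$ and $\nu=N\vartheta'(t_0)$. Since $t_0$ stays away from the midpoint,
\begin{equation}\label{scales}
|\nu|\asymp\Theta/\delta,\qquad\delta^{-1}\le C\Theta^{1/100},\qquad\delta^{-1}\le C|\nu|^{1/101},
\end{equation}
and both $\Theta$ and $|\nu|$ tend to infinity with $N$.

\medskip
\emph{Step 1. Complex time.} By Lemma \ref{gev}, $U$ is smooth in $\Delta$ with values in $D(\cA)$. The function $\cB$ is holomorphic for $0<\re t<T$. Define $U(t+i\tau)$ for $|\tau|\le T$ by solving $\partial_\tau U=i(\cA+\cB(t+i\tau))U$. Both $\partial_tU$ and $-i\partial_\tau U$ solve
\[
\partial_\tau Y=i(\cA+\cB)Y+i\cB'U,
\]
and they agree at $\tau=0$. So $U$ is holomorphic. Since $\cA$ is self-adjoint, $\|U(t+i\tau)\|\le C\|U(t)\|$.

Set $\tilde U(t)=e^{-\Theta-\nu(t-t_0)}U(t)$. Taylor's formula for $\vartheta$ gives
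\begin{equation}\label{touch}
\|\tilde U(t_0)\|=1,\qquad\|\tilde U(t)\|\le C\exp\big(C\Theta\delta^{-2}(\re t-t_0)^2\big)\quad\text{for }|t-t_0|\le\delta/2 .
\end{equation}

\emph{Step 2. The observation is small in complex time.} Take $\eta$ of Gevrey class $4/3$, supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$. Let
\[
F(t)=\eta\big((t-t_0)/\delta\big)\,\zeta(t)\,U_1(t)|_{\omega_*}.
\]
On the disc $|t-t_0|\le\delta/2$ we have $\|U\|\le e^{C\Theta}$ and $|\zeta|^{\pm1}\le e^{C\delta^{-2}}$. By Cauchy's inequalities, $\|F^{(k)}\|\le e^{C\Theta}(C/\delta)^kk!^{4/3}$, so
\[
\|\hat F(\tau)\|\le\exp\big(C\Theta-\kappa(\delta|\tau|)^{3/4}\big).
\]
On the other hand, $\hat F$ is the convolution of $\widehat{\zeta U_1}$ with the transform of the cutoff. We have $\|U_1\|_*\le1$, the function $|\tau|^{2/3}$ is subadditive, and $|\tau|^{2/3}-\kappa(\delta|\tau|)^{3/4}\le C\delta^{-6}$. Hence
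\[
\|\hat F(\tau)\|\le\exp\big(|\tau|^{2/3}+C\delta^{-6}\big).
\]
Use the second bound for $|\tau|\le C\Theta^{4/3}/\delta$ and the first beyond. By \eqref{scales},
\[
\sup\|F\|\le\exp\big(C\delta^{-6}+C\Theta^{8/9}\delta^{-2/3}\big)=e^{o(\Theta)}.
\]
Thus, for a small fixed $\varepsilon>0$, we have $\|\tilde U_1(t)\|_{L^2(\omega_*)}\le e^{-\Theta/2}$ for real $t$ with $|t-t_0|\le2\varepsilon\delta$. On the disc of radius $2\varepsilon\delta$, \eqref{touch} gives the bound $Ce^{C\varepsilon^2\Theta}$. Apply the two-constants theorem in each half-disc. If $\varepsilon$ is small enough, it yields
\begin{equation}\label{small}
\|\tilde U_1(t)\|_{L^2(\omega_*)}\le Ce^{-\kappa\Theta}\quad\text{on }\Gamma=\{t_0+i\tau:|\tau|\le\varepsilon\delta\}.
\end{equation}
By \eqref{scales}, this is smaller than any power of $1/|\nu|$.

\medskip
\emph{Step 3. One mode is large.} By \eqref{touch}, $\tilde U$ is bounded within distance $\delta/\sqrt\Theta$ of $\Gamma$. Cauchy's inequality and the equation give
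\begin{equation}\label{conc}
\|(\cA-\nu)\tilde U\|\le C\sqrt\Theta/\delta\le C|\nu|^{1/2}\delta^{-1/2}\quad\text{on }\Gamma .
\end{equation}
So half of $\|\tilde U(t_0)\|^2$ is carried by eigenvalues of $\cA$ within $C|\nu|^{1/2}\delta^{-1/2}$ of $\nu$. By Lemma \ref{spec}(1) there are at most $C\delta^{-1/2}$ of them. Hence one of them, say $\pm\lambda$ with $\lambda=\lambda_n\asymp|\nu|$ and the sign of $\nu$, has a coefficient of modulus at least $\kappa\delta^{1/4}$.

Put $(z_1,z_2)=e^{-\Theta\mp\lambda(t-t_0)}U$. On $\Gamma$ this is $\tilde U$ times a scalar of modulus one. For $\phi\in C_c^\infty(\Gamma)$, write
\[
z[\phi]=\int_\Gamma z\phi\,d\tau,\qquad\phi'=-i\partial_\tau\phi,\qquad|\phi|_k=\sum_{j\le k}\|\phi^{(j)}\|_{L^1},
\]
so that $z'[\phi]=-z[\phi']$. Fix $\psi\in C_c^\infty(\Gamma)$ with $\psi\ge0$, $\int\psi\,d\tau=1$ and $|\psi|_k\le C_k\delta^{-k}$. The superscript $\perp$ denotes projection orthogonal to $e_n$. By Lemma \ref{spec}(1),
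\begin{equation}\label{perp}
\|v^\perp\|\le C\lambda^{-1/2}\|((H-\lambda)v)^\perp\|,\qquad v\in D(H).
\end{equation}

\emph{Step 4. The case $\nu<0$.} The large coefficient is $\beta(t_0)$, where $\beta=\langle z_1,e_n\rangle$, and
\[
z_1'=-(H-\lambda)z_1-mVz_2 .
\]
By \eqref{conc}, $\|z_2\|\le C(\lambda\delta)^{-1/2}$ on $\Gamma$. Since $\beta'=-m\langle Vz_2,e_n\rangle$, we get $|\beta-\beta(t_0)|\le C\lambda^{-1/2}$ on $\Gamma$. Also $\|(H-\lambda)z_1[\psi]\|\le C/\delta$. By \eqref{perp},
\[
\|z_1[\psi]-\beta(t_0)e_n\|\le C\lambda^{-1/2}\delta^{-1}.
\]
Restrict this to $\omega_*$, and use \eqref{small} and Lemma \ref{spec}(2). We obtain $\delta^{1/4}\le C\lambda^{-1/2}\delta^{-1}$, which contradicts \eqref{scales}.

\medskip
\emph{Step 5. The case $\nu>0$.} Now the large coefficient is $\beta(t_0)$, where $\beta=\langle z_2,e_n\rangle$. With $R=(H+\lambda)^{-1}$, the equations give
\begin{equation}\label{pair}
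z_1[\phi]=R\big(z_1[\phi']-Vz_2[m\phi]\big),\qquad(H-\lambda)z_2[\phi]=-z_2[\phi']+Wz_1[\phi].
\end{equation}
The first identity shows that $\|z_1[\phi]\|\le C\lambda^{-1}|\phi|_1$ and $\|z_1[\phi]\|_{H^1(\omega_*)}\le C|\phi|_1$. Interpolating the latter bound with \eqref{small}, we find
\[
|z_1[\phi](\ell)|\le Ce^{-\kappa\Theta}|\phi|_1 .
\]
The second identity and \eqref{perp} give $\|z_2^\perp[\phi]\|\le C\lambda^{-1/2}(\|z_2^\perp[\phi']\|+\lambda^{-1}|\phi|_1)$. Applied three times, this yields
\[
\|z_2^\perp[\phi]\|\le C\lambda^{-3/2}|\phi|_3 .
\]
Next, substitute the first identity of \eqref{pair} into itself:
\[
z_1[\phi]=-RVz_2[m\phi]-R^2Vz_2[m\phi']+R^2z_1[\phi''].
\]
Evaluate this at $x=\ell$. The bounds just obtained and the first claim of Lemma \ref{edge} give
\begin{equation}\label{key}
\big|A_n\,\beta[m\phi]+B_n\,\beta[m\phi']\big|\le C\lambda^{-9/4}|\phi|_4 .
\end{equation}
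By \eqref{conc}, $\|z_1\|\le C(\lambda\delta)^{-1/2}$ on $\Gamma$, and $\beta'=-\langle Wz_1,e_n\rangle$. Hence
\[
|\beta-\beta(t_0)|\le C\lambda^{-1/2}\delta^{1/2}\le C\lambda^{-1/2}|\beta(t_0)|\quad\text{on }\Gamma .
\]
Divide \eqref{key} by $|\beta(t_0)|$, and take in turn $\phi=\psi/m$ and $\phi=\psi'/m$. In both cases $|\phi|_4\le C\delta^{-5}$. After integration by parts we obtain
\[
\Big|A_n-B_n\int_\Gamma\frac{m'}m\,\psi\,d\tau\Big|+\Big|B_n\int_\Gamma\Big(\frac{m'}m\Big)'\psi\,d\tau\Big|
\le C\delta^{-6}\Big(\lambda^{-9/4}+\lambda^{-1/2}\big(|A_n|+|B_n|\big)\Big).
\]
Because $s>0$, the function $(m'/m)'=-2(\log\sigma)''$ is strictly negative on $\overline\Delta$. If $\varepsilon$ was chosen small enough, the left-hand side is therefore at least $\kappa(|A_n|+|B_n|)$. By \eqref{scales}, $\delta^{-6}\le C\lambda^{1/8}$. Thus $|A_n|+|B_n|\le C\lambda^{-17/8}$, which contradicts Lemma \ref{edge}.
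\end{proof}

\subsection{Unique continuation}

Proposition \ref{growth} will leave a finite-dimensional defect. We remove it by examining the solution as $t\to0$, where the weight is also singular.

\begin{proposition}\label{uc}
Let $0<T_2<T$, and let $(\gamma,\varphi)\in C([0,T_2];L^2(0,1)^2)$ solve $\cP(\gamma,\varphi)=0$ with $\gamma(0)=0$. If $\varphi=0$ in $\omega\times(0,T_2)$, then $\varphi=0$.
\end{proposition}

\begin{proof}
\emph{Step 1. Reduction to the upstream side.} The equation for $\varphi$ gives $\gamma=0$ in $\omega'\times(0,T_2)$. By Lemma \ref{side} and \eqref{green}, $\int(F_1\varphi+F_2\gamma)=0$ for every $F$ as in that lemma with time support in $(0,T_2)$. Hence $\varphi=0$ on $(x_0,1)$ and $\gamma=0$ on $(\ell,1)$.

For $t<0$ put $m=0$, $\gamma=0$ and $\varphi(t)=e^{-tL^*}\varphi(0)$. The extended pair solves the system, and the extended $m$ is Gevrey (in fact of class $5/4$). By Lemma \ref{gev}, the functions $\varphi_j=\partial_t^j\varphi(\cdot,0)$ satisfy
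\begin{equation}\label{taylor}
L^*\varphi_j=-\varphi_{j+1},\qquad\|\varphi_j\|_{L^\infty}\le C^{j+1}j!^{3/2}.
\end{equation}

\emph{Step 2. The numbers $d_j=\varphi_j(\ell)$ and $d_j'=\varphi_j'(\ell)$ all vanish.} For large $\lambda$, let $\Phi$ solve $L^*\Phi=\lambda\Phi$ in $(0,\ell)$, with $\Phi(0)=0$ and $\Phi(\ell)=1$. Write $r=\ell-x$. The comparison principle gives $\Phi\ge0$ and
\[
e^{-C\sqrt\lambda\,r}-e^{-C\sqrt\lambda\,\ell}\le\Phi\le e^{-\kappa\sqrt\lambda\,r}.
\]
Multiply the equation for $\gamma$ by $e^{-\lambda t}\Phi$, and integrate over $(0,\ell)\times(0,t_2)$ with $t_2=T_2/2$. Since $\gamma$ has zero Cauchy data at $\ell$,
\begin{equation}\label{lap}
\int_0^{t_2}\!\!\int_0^\ell\varphi(x,t)\,\rho(x)\Phi(x)\,m(t)e^{-\lambda t}\,dx\,dt=O(e^{-\lambda t_2}).
\end{equation}
The measure $\rho\Phi\,me^{-\lambda t}\,dx\,dt$ is a positive product measure, of mass at least $e^{-C\lambda^{4/5}}$. Let $\mathbb E$ denote the average with respect to it. By \eqref{lap}, $\mathbb E\varphi$ decays faster than any power of $\lambda$.

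We have $e^{-C/t^4}\le m\le e^{-\kappa/t^4}$ on $(0,t_2)$. So $t\asymp\lambda^{-1/5}$ outside a set of probability $O(e^{-\lambda^{4/5}})$. Together with the bounds on $\Phi$, this gives, for fixed $j$ and $k$,
\[
\mathbb E(t^jr^k)\asymp\lambda^{-j/5-k/2}.
\]
Solving \eqref{taylor} from $x=\ell$, we obtain for every $M$ an expansion
\[
\varphi(x,t)=\sum_{j,l<M}\frac{t^j}{j!}\big(d_{j+l}C_l(x)+d_{j+l}'S_l(x)\big)+O(t^M+r^{2M}),
\]
where $C_0=1+O(r)$, $S_0=-r+O(r^2)$, $C_l=O(r^{2l})$ and $S_l=O(r^{2l+1})$. Suppose that some $d_j$ or $d_j'$ is nonzero, and let
\[
\beta=\min\Big(\big\{\tfrac j5:d_j\ne0\big\}\cup\big\{\tfrac j5+\tfrac12:d_j'\ne0\big\}\Big).
\]
The two sets are disjoint because $\frac12\notin\frac15\mathbb Z$. So exactly one term of the expansion, which has $l=0$, has an average of order $\lambda^{-\beta}$. For large $M$, all the other terms have averages $o(\lambda^{-\beta})$. Hence $|\mathbb E\varphi|\asymp\lambda^{-\beta}$, a contradiction.

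\medskip
\emph{Step 3. Conclusion.} Let $\cV$ be the solution operator of the Cauchy problem for $L^*$ with zero data at $\ell$. On $L^\infty(0,x_2)$ with $\ell<x_2<x_0$, we have $\|\cV^j\|\le C^j/(2j)!$. By Step 2, $\varphi_0=(-\cV)^j\varphi_j$, and this tends to zero by \eqref{taylor}. Thus $\varphi(0)=0$.

On $(0,x_0)$ put $U=(w\gamma,\varphi/w)$. By Step 1, $\chi\gamma=\sM^*W\sM\gamma$. Duhamel's formula, \eqref{inter} and Lemma \ref{down}(1) show that $U\in C([0,T_2);X^2)$ and $\cP_0U=0$. Since $U(0)=0$, its extension by zero to $t<0$ is still a solution, and is smooth by Lemma \ref{gev}.

We finish with the classical argument of Agmon and Nirenberg \cite{AN}. Let $\phi=n(T-t)^2$. For smooth compactly supported $Y$ with values in $D(\cA)$, expanding the square gives
\[
\|e^\phi(Y'-\cA Y)\|^2\ge2n\|e^\phi Y\|^2
\]
in $L^2(\mathbb R;X^2)$. Take $Y=\eta U$, where $\eta=1$ up to a time $t_3<T_2$ and $\eta=0$ near $T_2$. For large $n$ we get $\|e^\phi\eta U\|\le Ce^{\phi(t_3)}$. Letting $n\to\infty$ shows that $U=0$ on $(0,t_3)$.
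\end{proof}

\subsection{Proofs of Theorems \ref{obs} and \ref{T1}}

\begin{proof}[Proof of Theorem \ref{obs}]
Choose the intervals of Section 4.2 with $\Delta\Subset(T_1,T)$, and a compact interval $\Delta'\subset(T_1,T)$ containing $\overline\Delta$ in its interior.

\medskip
\emph{Step 1. Upstream control up to finitely many conditions.} Let $\mathcal N$ be the closure in $L^2(\Delta_1;X^2)$ of the solutions considered in Proposition \ref{growth}. By Lemma \ref{gev} and the closed graph theorem, restriction maps $\mathcal N$ boundedly into $C^1(\overline{\Delta_0};D(H)^2)$. It is therefore compact into $C(\overline{\Delta_0};X^2)$. Approximating it by operators of finite rank in Proposition \ref{growth}, we find a finite-rank orthogonal projection $\Pi$ in $L^2(\Delta_1;X^2)$ with
\[
\|U\|_{L^2(\Delta_1;X^2)}\le C\big(\|U_1\|_*+\|\Pi U\|\big).
\]
By the Hahn--Banach theorem, there is a subspace $\mathcal S\subset L^2(\Delta_1;X^2)$ of finite codimension with the following property. For each $\tilde F\in\mathcal S$ there is $g=\zeta e^{-|D_t|^{2/3}}g_0$, with $g_0\in L^2(\mathbb R;L^2(\omega_*))$, such that
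\[
\int_\Delta\big(\langle\tilde F_1,U_2\rangle+\langle\tilde F_2+g,U_1\rangle\big)dt=0\quad\text{for all solutions }U .
\]
Note that $g$ is Gevrey and supported in $\overline{\omega_*}\times\overline\Delta$.

Solve $\cP_0(Y,Z)=\tilde F+(0,g)$ with $Y(t_-)=Z(t_+)=0$. By Lemma \ref{two}, the values $U_1(t_-)$ and $U_2(t_+)$ are arbitrary. So Green's formula gives $Y(t_+)=Z(t_-)=0$, and the extension of $(Y,Z)$ by zero is a solution on $(0,T)$. It is Gevrey if $\tilde F$ is.

\medskip
\emph{Step 2. Moving all errors into $\omega'$.} Let $F$ be Gevrey with values in $L^2(0,1)^2$ and with compact time support in $\Delta_1$. Suppose that
\begin{equation}\label{cond}
\tilde F:=\big(wF_1,\ w^{-1}\chi_{(0,\ell)}F_2\big)\in\mathcal S .
\end{equation}
We construct $(y,q)$, vanishing for $t\notin\Delta'$, such that $\cP(y,q)-F$ is supported in $\omega'\times\Delta'$.

Take $(Y,Z)$ from Step 1. Put $q_1=\eta wZ$, where $\eta(x)$ is a smooth cutoff equal to $1$ on $[0,\ell']$ and to $0$ near $[x_0,1]$. Let $y^\flat$ solve $y^\flat_t-Ly^\flat=F_1-m\rho q_1$ with $y^\flat(0)=0$. It is Gevrey with values in $D(L)$, and $\sM y^\flat=Y$ by \eqref{inter}. Define
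\[
y_1=y^\flat\ \text{ on }[0,x_0],\qquad y_1=y^\flat(x_0,t)\,\frac{1-x}{1-x_0}\ \text{ on }[x_0,1].
\]
For $z\in D(L)$ we have $(az')(x_0)=0$, because $z$ is bounded and $1/a$ is not integrable near $x_0$. So $y_1$ is Gevrey with values in $D(L)$, and it vanishes for $t\notin\overline\Delta$. The remainder $F^\sharp=F-\cP(y_1,q_1)$ satisfies $F_1^\sharp=0$ on $(0,x_0)$ and $F_2^\sharp=0$ on $(0,\ell)$.

For each $t'$, use Lemma \ref{down}(2) to steer the state $F_1^\sharp(t')$, started at time $t'$, to zero from $\omega'$ in a short fixed time. Integrating these trajectories and controls over $t'$, we obtain $y_2$ and $f_2$ with
\[
y_{2,t}-Ly_2=F_1^\sharp+f_2 .
\]
Both vanish for $t\notin\Delta'$. In space, $y_2$ is supported in $[x_0,1]$ and $f_2$ in $\overline{\omega'}$. Both are Gevrey, since they are obtained from $F_1^\sharp$ by bounded operators commuting with time translations. The new remainder is $(-f_2,F_2^\sharp+\chi y_2)$. It satisfies the hypotheses of Lemma \ref{side}, which completes the construction.

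\medskip
\emph{Step 3. A local estimate.} Let $(\gamma,\varphi)$ solve \eqref{adj}, and write $\|\varphi\|_\omega$ for the norm in $L^2(\omega\times(0,T))$. Take $\eta\in C_c^\infty((\omega\cap O_d)\times(0,T))$ with $0\le\eta\le1$ and $\eta=1$ on $\omega'\times\Delta'$. The two equations give
\begin{align*}
\int\eta^4\gamma^2&=\int\varphi\,(\partial_t-L)(\eta^4\gamma)\le C\int|\varphi|\big(\eta^4|\varphi|+\eta^2|\gamma|+\eta^3|\gamma_x|\big),\\
\int\eta^6\gamma_x^2&\le C\int\eta^4(\gamma^2+\varphi^2).
\end{align*}
Hence $\|\gamma\|_{L^2(\omega'\times\Delta')}\le C\|\varphi\|_\omega$.

\medskip
\emph{Step 4. Observability up to finite rank.} Let $\mathcal H=L^2(0,1)\times L^2((0,1)\times(0,T_1))$, and put $E\varphi=(\varphi(0),\varphi|_{t<T_1})\in\mathcal H$. Let $\mathcal H_0$ be the space of pairs $(y_0,S)\in\mathcal H$ for which some $f\in L^2(\omega\times(0,T))$ satisfies
\begin{equation}\label{dual}
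\langle(y_0,S),E\varphi\rangle+\int_{\omega\times(0,T)}f\varphi=0\quad\text{for all solutions of \eqref{adj}}.
\end{equation}
By \eqref{green}, this says that the solution of \eqref{opt} satisfies $y(T)=0$. By the Hahn--Banach theorem, such an $f$ exists as soon as the first term is $O(\|\varphi\|_\omega)$.

Given $(y_0,S)\in\mathcal H$, let $(\bar y,\bar q)$ solve \eqref{opt} with $f=0$. It is Gevrey on $(T_1,T)$ by Lemma \ref{gev}. Fix a Gevrey function $\eta(t)$ that passes from $1$ to $0$ within a compact part of $\Delta_1$. Then
\[
\cP(\eta\bar y,\eta\bar q)=(S,0)+F,\qquad F=\eta'(\bar y,-\bar q).
\]
Condition \eqref{cond} holds for $(y_0,S)$ in a subspace of finite codimension. For such data, subtract the pair constructed in Step 2 from $(\eta\bar y,\eta\bar q)$. The difference has first component $y_0$ at $t=0$ and vanishes near $T$. Its image under $\cP$ is $(S,0)$ plus an $L^2$ term supported in $\omega'\times\Delta'$. By \eqref{green} and Step 3, $(y_0,S)\in\mathcal H_0$.

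Thus $\mathcal H_0$ has finite codimension. It is also the range of a bounded operator, namely the projection of the closed space of triples $(y_0,S,f)$ satisfying \eqref{dual}. So $\mathcal H_0$ is closed. If $\Pi_0$ is the orthogonal projection onto it, the open mapping theorem gives
\begin{equation}\label{fin}
\|\Pi_0E\varphi\|\le C\|\varphi\|_\omega .
\end{equation}

\emph{Step 5. Removing the defect.} Suppose that solutions $(\gamma_k,\varphi_k)$ of \eqref{adj} satisfy $\|E\varphi_k\|=1$ and $\|\varphi_k\|_\omega\to0$. Since $I-\Pi_0$ has finite rank, \eqref{fin} shows that a subsequence of $E\varphi_k$ converges to a unit vector. Then $\gamma_k$ converges in $C([0,T_1];L^2)$. Along a further subsequence, $\varphi_k(T_2)$ converges for almost every $T_2<T_1$, and so $\varphi_k$ converges in $C([0,T_2];L^2)$. The limit satisfies the hypotheses of Proposition \ref{uc}. Hence $E\varphi_k\to0$, a contradiction.
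\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(1) If the targets vanish for $t>T_1$, then so does the source $S$ of Proposition \ref{nash}. Theorem \ref{obs} and \eqref{dual} then give a control that achieves \eqref{null}, with
\[
\|f\|\le C(T_1)\big(\|y_0\|+\|y_{1,d}\|+\|y_{2,d}\|\big),\qquad C(T_1)\ge1 .
\]
Let $\tau_k=(1-2^{-k})T$, and set $\varrho=2^kC(\tau_k)$ on $[\tau_{k-1},\tau_k)$ for $k\ge1$. Split the targets according to these intervals, and add the corresponding controls to one for $y_0$. The series converges in $L^2$ and satisfies the stated bound. The controls achieving \eqref{null} form a closed affine set, so exactly one of them has minimal norm.

(2) All three controls are supported downstream. By \eqref{inter}, $\sM y(T)=e^{-TH}\sM y_0$, and $e^{-TH}$ is injective.
\end{proof}

\section{Failure of null controllability without the weight}

When $s=0$ we have $m=1$, and the coefficient $B_n$ disappears from the last step of Proposition \ref{growth}. Only $A_n$ is left, and it can vanish.

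\begin{proof}[Proof of Theorem \ref{T2}]
Let $\varphi_n=\sM^*e_n$. By \eqref{inter} and Lemma \ref{spec}(2), $L^*\varphi_n=-\lambda_n\varphi_n$ and $\|\varphi_n\|\asymp1$. Moreover $\varphi_n=0$ downstream. For large $n$, put
\[
\gamma_n^\ell=(\lambda_n-L)^{-1}\big(\chi_{(\ell_0,\ell)}\varphi_n\big),\qquad
\Omega_n=\big\{\ell\in(\ell_0,x_0):\|\gamma_n^\ell\|_{L^2(x_0,1)}<e^{-\lambda_n^2}\big\}.
\]
The set $\Omega_n$ is open, and $\|\gamma_n^\ell\|\le C/\lambda_n$. With $V=w^2\chi_{(\ell_0,\ell)}$ we have $\sM\gamma_n^\ell=R_nVe_n$. Let $A_n(\ell)$ be as in Lemma \ref{edge}; it is continuous in $\ell$.

We first show that $A_n(\ell)=0$ implies $\ell\in\Omega_n$. On $(\ell,x_0)$, the function $R_nVe_n$ then solves a homogeneous coercive problem with zero boundary value, so it vanishes there. Hence $\gamma_n^\ell\chi_{(x_0,1)}$ belongs to $D(L)$ and is annihilated by $\lambda_n-L$. It is therefore zero.

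Take any interval $I\Subset(\ell_0,x_0)$. For large $n$, Sturm's theorem shows that $I$ contains two consecutive zeros of $e_n$. At these points $e_n'$ has opposite signs. By \eqref{AB} and Lemma \ref{spec}(2), so does $A_n$. Thus $I$ meets $\Omega_n$ for all large $n$. By Baire's theorem,
\[
\Omega=\bigcap_N\bigcup_{n\ge N}\Omega_n
\]
is a dense $G_\delta$ set. It does not depend on $T$, $\alpha_i$ or $\mu_i$.

Fix $\ell\in\Omega$. For the infinitely many $n$ with $\ell\in\Omega_n$, set
\[
\varphi=e^{\lambda_nt}\varphi_n,\qquad\gamma=-\frac{\alpha_1}{\mu_1}\big(e^{\lambda_nt}-e^{tL}\big)\gamma_n^\ell .
\]
Then $\gamma(0)=0$ and $\cP(\gamma,\varphi)=(0,-\chi\gamma)$. Since $O_d\subset(x_0,1)$,
\[
\|\chi\gamma\|_{L^2(Q)}\le C\big(e^{\lambda_nT-\lambda_n^2}+\lambda_n^{-1}\big)\longrightarrow0 .
\]
By Lemma \ref{two}, the solution of \eqref{adj} with $\varphi_T=\varphi(T)$ differs from $(\gamma,\varphi)$ by $o(1)$ in $C([0,T];L^2)$. Its second component has norm at least $\kappa$ at $t=0$, and tends to zero in $L^2(\omega\times(0,T))$. So no inequality $\|\varphi(0)\|\le C\|\varphi\|_{L^2(\omega\times(0,T))}$ holds for \eqref{adj}. By \eqref{green} and the uniform boundedness principle, such an inequality would hold if \eqref{null} could be achieved for every $y_0$.
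\end{proof}

\end{document}
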